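# Compressing Robust Classifiers with No Loss of Radius: Adversarial Risk Bounds for All Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks tend to have sparse weights, and assuming such sparsity gives adversarial risk bounds with no explicit dimension dependence. We show that for $\ell_\infty$ attacks on $\ell_\infty$-bounded log-concave inputs, the assumption can be dropped. Every classifier can be compressed into a ReLU network whose number of non-zero weights is independent of the dimension and of the number of classes. The adversarial risk, at the same attack radius, increases by at most $\delta$. No independence, curvature or smoothness is required of the input distribution, and the labels are arbitrary. Consequently, for fixed radius and accuracy, the optimal adversarial risk over all classifiers is attained from $\Theta(\log n)$ samples in polynomial time. The main step is a junta theorem that preserves the Lipschitz constant: under any log-concave measure on the cube, a 1-Lipschitz function is close to a 1-Lipschitz function of boundedly many coordinates. The compression result extends to every norm. The dependence on the accuracy is of tower type.

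## 1 Introduction

Small perturbations of an input can change the prediction of an accurate neural network [30]. Adversarial training [25] reduces this effect on the training set, but robustness on unseen data can require far more samples than accuracy does [29]. The problem is most visible for $\ell_\infty$ attacks in high dimension.

Balda, Behboodi, Koep and Mathar [8] approached it through compression [3]. They bounded the adversarial risk of networks with effectively sparse weights, and they observed that adversarial training makes the weights sparser. In their theorem, sparsity is a hypothesis. Is it instead a consequence of robustness? Can an arbitrary robust classifier be replaced by an equally robust sparse one?

Reproducing the predictions of a classifier is not enough for this. If $x_1=x_2/100$ on the data, then $\operatorname{sign}(x_1)$ and $\operatorname{sign}(x_2)$ always agree, but their robustness differs by a factor of 100. The selected coordinates must preserve the distances between the classes. We prove that boundedly many coordinates do so under every log-concave distribution.

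### 1.1 Related Work

Three lines of work are closest to ours.

- **Adversarial risk bounds.** Rademacher and covering bounds [33, 5, 32] depend on norms or sizes of the weight matrices. The bound of [8] needs effective sparsity and a radius below a quarter of the margin. Montasser [27] and Hanneke and Shaeiri [19] obtain sample complexity linear in the VC dimension. These results are distribution-free, but they concern a restricted class of classifiers. We restrict the input distribution and compete with all classifiers.
- **Junta theorems.** Friedgut [17] showed that Boolean functions of small total influence are close to functions of few coordinates. Austin [4] proved the analogue for $\ell_\infty$-Lipschitz functions on product spaces, and Bouyrie [12] extended the semigroup argument to further models. Under a product measure, averaging out coordinates preserves the Lipschitz constant. For the uniform measure on the cube, our Theorem 2 is therefore Austin's theorem, and his bound is much better. For dependent coordinates, averaging can increase the constant arbitrarily.
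- **Learning Lipschitz functions.** Bizeul and Klartag [10] study Euclidean Lipschitz functions under isotropic log-concave measures, where the sample size must grow at least polynomially with the dimension. Proper learning of Lipschitz functions is studied in [24].

The link between adversarial risk and optimal transport appears in [9]. Our proof relies on the Kannan–Lovász–Simonovits (KLS) inequality, recently proved in the preprints [11, 7] following work of Song and Zhang.

### 1.2 Our Contributions

- We prove a dimension-free junta theorem for all log-concave measures on the cube, with no loss in the Lipschitz constant (Theorem 2). In dual form, boundedly many coordinates determine Wasserstein distances (Corollary 1).
- We compress every classifier into a ReLU network of dimension-free size, with nearly the same adversarial risk at the same radius (Theorem 3). With linear functionals in place of coordinates, this holds for every norm (Corollary 3).
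- We show that adversarial training over these networks reaches the optimal adversarial risk from $O(\log n)$ samples (Corollary 2). The logarithm is necessary, and compression can fail for a mixture of two log-concave distributions (Proposition 1).

### 1.3 Notation

We write $\mathcal K=[-1,1]^n$, and $\mathcal B_1$ for the unit ball of $\ell_1^n$. For $J\subseteq[n]$, let $\|v\|_J=\max_{i\in J}|v_i|$, with $\|v\|_\emptyset=0$. A function is *Lipschitz* if it is 1-Lipschitz for $\|\cdot\|_\infty$. It is *$J$-Lipschitz* if it is 1-Lipschitz for $\|\cdot\|_J$, in which case it depends only on $x_J$.

A probability measure is *log-concave* if it has a density $e^{-V}$ on some affine subspace, with $V$ convex and possibly infinite. The relation $\nu\le M\mu$ means that $\nu(S)\le M\mu(S)$ for all $S$. We denote mutual information by $I(\cdot\,;\cdot)$, and a tower of twos of height $\lceil h\rceil$ by $\operatorname{tower}(h)$. The constants $C,C_0,C_1,\kappa$ are universal.

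## 2 Problem Setup

Let $\mathcal D$ be a distribution on $\mathcal K\times\mathcal Y$, with $\mathcal Y$ finite. A classifier is given by a Borel score function $f:\mathbb R^n\to\mathbb R^{\mathcal Y}$. Its adversarial margin and adversarial risk are

$$
\ell_\varepsilon(f;x,y)=\inf_{\|v\|_\infty\le\varepsilon}\Big([f(x+v)]_y-\max_{j\ne y}[f(x+v)]_j\Big),\qquad
L^\varepsilon(f)=\mathbb P_{\mathcal D}\big[\ell_\varepsilon(f;x,y)\le0\big].
$$

We write $\widehat L^\varepsilon$ for the empirical risk on $m$ independent samples, and $L^\varepsilon_*$ for the infimum of $L^\varepsilon(f)$ over all $f$.

**Definition 1 ($M$-log-concave inputs).** The distribution $\mathcal D$ has $M$-log-concave inputs if its marginal on $\mathcal K$ is at most $M\mu$ for some log-concave probability measure $\mu$ on $\mathcal K$.

The case $M=1$ includes uniform measures on convex bodies and truncated Gaussians with any covariance. Larger $M$ allows several modes and empty regions between the classes. The learner does not know $\mu$.

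**Definition 2 (Prototype networks).** For integers $s,t\ge1$, the class $\mathcal G_{s,t}$ consists of the score functions

$$
[g(x)]_y=\max\Big\{0,\;2-\min_{p\in P_y}\|x_J-p\|_\infty\Big\},
$$

where $|J|\le s$ and the $P_y$ are disjoint subsets of the grid $(t^{-1}\mathbb Z\cap[-1,1])^J$. The score is zero if $P_y$ is empty.

Maxima and minima are computed by ReLU units. Each such $g$ is therefore a ReLU network with biases, and its number of non-zero weights is bounded in terms of $s$ and $t$. Moreover,

$$
\log|\mathcal G_{s,t}|\le s\log(n+1)+(2t+1)^s\log(|\mathcal Y|+1).\tag{1}
$$

Suppose that $\mu$ has a density on $\mathbb R^n$, mean $\bar x$ and covariance $\Sigma$. We measure gradients and displacements in the dual pair of norms

$$
\|w\|_\Sigma=(w^{\mathsf T}\Sigma w)^{1/2},\qquad \|v\|_*=(v^{\mathsf T}\Sigma^{-1}v)^{1/2}.
$$

Since $\mu$ lives on $\mathcal K$, we have $\|w\|_\Sigma\le\|w\|_1$.

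**Theorem 1 (KLS inequality; [11, Theorem 1.1], see also [7]).** There is a universal $\kappa\ge1$ such that $\operatorname{Var}_\mu F\le\kappa\,\mathbb E_\mu\|\nabla F\|_\Sigma^2$ for every log-concave $\mu$ with a density and every locally Lipschitz $F\in L^2(\mu)$.

The proofs of the remaining statements are in Appendix A.

## 3 Main Results

We first compress linear functions, then Lipschitz functions, and finally arbitrary classifiers. In Lemmas 1–6, $\mu$ is a log-concave measure on $\mathcal K$ with a density, and $\alpha\in(0,1)$.

### 3.1 Linear Classifier

A linear score is compressed by sampling its coordinates, as in [8]. Maurey's version of this argument [28] does not increase the $\ell_1$ bound on the weights, so it preserves the Lipschitz constant.

**Lemma 1.** For $u_1,\dots,u_N\in\mathcal B_1$ there are a set $J$ with $|J|\le N\lceil N/\alpha^2\rceil$ and vectors $\hat u_a\in\mathcal B_1$ supported on $J$ such that

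$$
\mathbb E_\mu\max_a|\langle u_a-\hat u_a,X-\bar x\rangle|\le\alpha .
$$

### 3.2 Lipschitz Functions

The gradient of a Lipschitz function takes values in $\mathcal B_1$. To use Lemma 1, we reduce these values to a bounded list. We begin by smoothing with a noise that is bounded in $\ell_\infty$ and regular at the scale of $\Sigma$. Related Fisher information bounds were obtained in [14, 34].

**Lemma 2.** There is a random vector $\xi$ with $\|\xi\|_\infty\le3$ and a smooth density $q$ such that

$$
\int_{q>0}\frac{\langle\nabla q,v\rangle^2}{q}\le C_0^2\|v\|_*^2\qquad\text{for all }v .
$$

The next lemma uses the moment map geometry of Klartag [22] and Kolesnikov [23].

**Lemma 3.** Let $u:\mathbb R^n\to\mathbb R^n$ be smooth, with $\|u(x)-u(x')\|_*\le\Lambda\|x-x'\|_\infty$. If $X\sim\mu$ is independent of $\xi$, then $I(X;u(X)+\xi)\le8C_0^2\Lambda^2$.

Fix a Lipschitz $f:\mathbb R^n\to\mathbb R$ and put

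$$
h(x)=\mathbb E f(x+\alpha\xi),\qquad w=\nabla h .
$$

Then $h$ is smooth, $|h-f|\le3\alpha$, and $w$ takes values in $\mathcal B_1$.

**Lemma 4.** For every $0<\eta\le\alpha$ there is a partition $\mathcal P$ of $\mathcal K$ into at most $\exp(C_1\eta^{-8})$ cells such that $\mathbb E_\mu\|w-\mathbb E_\mu[w\mid\mathcal P]\|_\Sigma^2\le\eta^2$.

This is not yet enough. An error $\eta$ in the gradient is harmless only along displacements of $\|\cdot\|_*$-length much less than $1/\eta$. The displacements that we must control become longer as the partition becomes finer, and our bound on their length is the following.

**Lemma 5.** Let $X$ have law at most $2\mu$, and let $A$ be a random variable with at most $N$ values. On an extension of the probability space there is $X^*\sim\mu$, independent of $A$, with $\mathbb E\|X-X^*\|_*\le\sqrt{2\kappa N}$.

No single choice of $\eta$ reconciles these two bounds, so we use a sequence of scales. Set $N_0=1$ and

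$$
s_k=N_k\Big\lceil\frac{N_k}{\alpha^2}\Big\rceil,\quad
D_k=2\sqrt{2\kappa}\,\Big\lceil\frac2\alpha\Big\rceil^{s_k},\quad
\eta_{k+1}=\frac{\alpha^2}{24D_k},\quad
N_{k+1}=N_k\big\lceil e^{C_1\eta_{k+1}^{-8}}\big\rceil .\tag{2}
$$

Let $\mathcal P_0$ be the trivial partition. Let $\mathcal P_{k+1}$ be the common refinement of $\mathcal P_k$ and the partition of Lemma 4 for $\eta_{k+1}$. Then $w_k=\mathbb E_\mu[w\mid\mathcal P_k]$ takes at most $N_k$ values, all in $\mathcal B_1$, and $\mathbb E_\mu\|w-w_k\|_\Sigma\le\eta_k$ for $k\ge1$.

The central observation is that at some scale, the increment of the gradient cannot be correlated with the data by any coupling.

**Lemma 6.** There is $l\le3\lceil2/\alpha\rceil$ such that

$$
\big|\mathbb E\langle w_{l+1}(Z)-w_l(Z),\,X-\bar x\rangle\big|\le11\alpha
$$

whenever $Z$ and $X$ have laws at most $2\mu$, whatever their joint distribution.

The gradient now splits into three parts. The coarse part $w_l$ is handled by Lemma 1 and the middle part $w_{l+1}-w_l$ by Lemma 6. The fine part $w-w_{l+1}$ is negligible along displacements of length $D_l$. This pattern comes from strong regularity lemmas [1], and Lemma 6 was suggested by the Itô–Nisio theorem on oscillations of Gaussian processes [20].

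To integrate the gradient we need paths that stay within the bulk of $\mu$. McCann's displacement interpolation [26] provides them. Its extension to non-Euclidean costs is known (see [31]), and we prove the form that we use.

**Lemma 7.** Let $\mu$ be any log-concave measure on $\mathcal K$, let $\nu_0,\nu_1\le M\mu$ be probability measures, and let $c:\mathbb R^n\to\mathbb R$ be convex. Some coupling of $\nu_0$ and $\nu_1$ minimizes $\mathbb E\,c(X_1-X_0)$ and is such that $X_t=(1-t)X_0+tX_1$ has law at most $M\mu$ for all $t\in[0,1]$.

Algorithm 1 collects the construction. It serves only in the analysis, and the learner does not run it.

> **Algorithm 1:** $\mathrm{LipschitzCompress}(f,\alpha)$
>
> 1. Smooth $f$ to obtain $h$, and form $w_0,w_1,\dots$
> 2. Choose the scale $l$ of Lemma 6.
> 3. Apply Lemma 1 to the values of $w_l$ to obtain $J$.
> 4. **Return** a $J$-Lipschitz function nearest to $f$ in $L^1(\mu)$.

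**Theorem 2.** Let $\mu$ be any log-concave probability measure on $[-1,1]^n$, let $f$ be Lipschitz, and let $\delta\in(0,1)$. There are a set $J$ with $|J|\le\operatorname{tower}(C/\delta)$ and a $J$-Lipschitz function $F$ such that

$$
\mathbb E_\mu|f-F|\le\delta .
$$

Because the Lipschitz constant is preserved, the theorem has a dual form. Write $W_1$ for the Wasserstein distance with cost $\|\cdot\|_\infty$, and $\nu_J$ for the marginal of $\nu$ on $J$.

**Corollary 1.** If $\mu$ is as in Theorem 2 and $\nu,\nu'\le M\mu$ are probability measures, then some $J$ with $|J|\le\operatorname{tower}(C/\delta)$ satisfies

$$
W_1(\nu_J,\nu'_J)\le W_1(\nu,\nu')\le W_1(\nu_J,\nu'_J)+M\delta .
$$

### 3.3 Neural Networks

The regions where a classifier robustly predicts different labels are at distance at least $2\varepsilon$. After a small set is removed, boundedly many coordinates certify a slightly larger distance.

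**Lemma 8.** Let $\mu$ be log-concave on $\mathcal K$, let $\varepsilon\in(0,1)$ and let $\beta\in(0,1/2)$. Let $(S_y)_{y\in\mathcal Y}$ be compact subsets of $\mathcal K$ at pairwise $\ell_\infty$-distance at least $2\varepsilon$. There are a set $E$ with $\mu(E)\le3\beta$ and a set $J$ with $|J|\le\operatorname{tower}(C/(\beta\varepsilon)^3)$ such that the sets $S_y\setminus E$ are at pairwise $\|\cdot\|_J$-distance at least $2\varepsilon(1+\beta/12)$.

This leads to our main result.

**Theorem 3.** Let $\varepsilon,\delta\in(0,1)$ and $M\ge1$, and put

$$
s=\operatorname{tower}\big(C(M/(\varepsilon\delta))^3\big),\qquad t=\lceil60M/(\varepsilon\delta)\rceil .
$$

For every dimension $n$, every label set $\mathcal Y$, every $\mathcal D$ with $M$-log-concave inputs and every classifier $f$, there is $g\in\mathcal G_{s,t}$ with

$$
L^\varepsilon(g)\le L^\varepsilon(f)+\delta .
$$

The classifier $f$ may be a network of any depth, width and weight norms. Unlike the bound in [8], the right-hand side contains the population risk of $f$. This is unavoidable, because an arbitrary $f$ can memorize the sample. Since $\mathcal G_{s,t}$ does not depend on $\mathcal D$, we can train over it directly.

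**Corollary 2.** In the setting of Theorem 3, let $\hat g$ minimize $\widehat L^\varepsilon$ over $\mathcal G_{s,t}$. With probability at least $1-p$,

$$
L^\varepsilon(\hat g)\le L^\varepsilon_*+\delta+\sqrt{\frac{2s\log(n+1)+2(2t+1)^s\log(|\mathcal Y|+1)+2\log(2/p)}{m}} .
$$

For fixed $\varepsilon,\delta,M$, the network $\hat g$ can be found in time polynomial in $n$, $|\mathcal Y|$ and $m$.

The size of the network does not depend on $n$, and every norm embeds almost isometrically in some $\ell_\infty^n$. Other attack models are therefore covered as well.

**Corollary 3.** Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and measure attacks in this norm. Suppose that the input marginal is at most $M\mu$, with $\mu$ log-concave on the unit ball. Then Theorem 3 holds with $g$ a prototype network applied to at most $s$ linear functionals of the input.

We close with two limits on these results.

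**Proposition 1.**

(a) Let $\varepsilon\le1/8$, let the inputs be uniform on $\mathcal K$, and let the label be the sign of an unknown coordinate, so that $L^\varepsilon_*\le1/8$. A learner that achieves $L^\varepsilon\le1/4$ with probability at least $1/2$, whichever the coordinate, needs $m\ge\log_2n-3$ samples.

(b) Let $\varepsilon=1/4$. There are distributions with two equally likely classes, each log-concave on $\mathcal K$, such that $L^\varepsilon_*\to0$ as $n\to\infty$, while every classifier depending on $s$ coordinates has $L^\varepsilon\ge\frac12(1-sn^{-1/4})$.

The dependence on $n$ in Corollary 2 is thus optimal. We do not expect the dependence on $\delta$ to be optimal, and it makes the algorithm impractical. Whether Theorem 2 holds with $|J|\le\exp(\mathrm{poly}(1/\delta))$ remains open.

## References

[1] N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.

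[2] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows*, 2nd ed. Birkhäuser, 2008.

[3] S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

[4] T. Austin. On the failure of concentration for the $\ell_\infty$-ball. arXiv:1309.3315.

[5] P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.

[6] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[7] K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

[8] E. R. Balda, A. Behboodi, N. Koep, R. Mathar. Adversarial risk bounds for neural networks through sparsity based compression. arXiv:1906.00698.

[9] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

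[10] P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[11] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[12] R. Bouyrie. An unified approach to the Junta theorem for discrete and continuous models. arXiv:1702.00753.

[13] L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.*, 1990.

[14] M. J. Colbrook, G. Stepaniants. An affine reverse Faber–Krahn inequality via information decay. arXiv:2611.02279.

[15] T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

[16] M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.

[17] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

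[18] W. Gangbo, R. McCann. The geometry of optimal transportation. *Acta Math.*, 1996.

[19] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[20] K. Itô, M. Nisio. On the oscillation functions of Gaussian processes. *Math. Scand.*, 1968.

[21] H. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*, 1984.

[22] B. Klartag. Logarithmically-concave moment measures I. arXiv:1309.2767.

[23] A. Kolesnikov. Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. arXiv:1201.2342.

[24] J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700.

[25] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[26] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

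[27] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[28] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

[29] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

[30] C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.

[31] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[32] J. Xiao, R. Sun, Q. Long, W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

[33] D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

[34] A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

## A Deferred Proofs

**Proof (of Lemma 1).** Each $u_a$ is the mean of a random element of $\{0,\pm e_1,\dots,\pm e_n\}$, and these elements have $\Sigma$-norm at most 1. Hence some average $\hat u_a$ of $\lceil N/\alpha^2\rceil$ independent draws satisfies $\|u_a-\hat u_a\|_\Sigma^2\le\alpha^2/N$. Let $J$ be the union of the supports. The expected maximum is at most $(\sum_a\|u_a-\hat u_a\|_\Sigma^2)^{1/2}\le\alpha$. ∎

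**Proof (of Lemma 2).** Let $U=\Sigma^{-1/2}(X-\bar x)$ with $X\sim\mu$. We first construct a Stein kernel as in [15]. For smooth $F$, Theorem 1 gives

$$
|\mathbb E F(U)\langle\theta,U\rangle|\le\sqrt\kappa\,\|\theta\|_2\,(\mathbb E\|\nabla F(U)\|_2^2)^{1/2}.
$$

The Riesz representation theorem, applied in the $L^2$-closure of the gradients, gives a matrix field $T$ with

$$
\mathbb E\langle\nabla F(U),T(U)\theta\rangle=\mathbb E F(U)\langle\theta,U\rangle,\qquad \mathbb E\|T(U)\theta\|_2^2\le\kappa\|\theta\|_2^2.\tag{3}
$$

Taking $F$ linear shows that $\mathbb E\,T(U)$ is the identity.

Let $r=\lceil8\kappa\rceil$, and let $U_{kj}$, for $k\ge1$ and $j\in[r]$, be independent copies of $U$. Define

$$
\zeta=\sum_{k\ge1}\frac{2^{-k}}r\sum_jU_{kj},\qquad \theta_1=\theta,\qquad\theta_{k+1}=\theta_k-\frac1r\sum_jT(U_{kj})\theta_k .
$$

The vector $\theta_k$ depends only on the levels below $k$. Given these, $\theta_{k+1}$ is an average of $r$ independent centered vectors. Thus $\mathbb E\|\theta_{k+1}\|_2^2\le\frac18\mathbb E\|\theta_k\|_2^2$.

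Apply (3) in the variable $U_{kj}$, with the others fixed, and sum over $j$:

$$
\mathbb E\langle\nabla F(\zeta),\theta_k-\theta_{k+1}\rangle=\mathbb E\Big[F(\zeta)\,2^k\sum_j\langle\theta_k,U_{kj}\rangle\Big].
$$

The variables $2^k\langle\theta_k,U_{kj}\rangle$ are orthogonal in $L^2$. Their squared norms sum to at most $r\sum_k4^k8^{1-k}\|\theta\|_2^2=8r\|\theta\|_2^2$. Summing over $k$ gives

$$
|\mathbb E\langle\nabla F(\zeta),\theta\rangle|\le\sqrt{8r}\,\|\theta\|_2\,(\mathbb EF(\zeta)^2)^{1/2}.
$$

We have $\|\Sigma^{1/2}\zeta\|_\infty\le2$. Let $\xi$ be the sum of $\Sigma^{1/2}\zeta$ and an independent vector with a smooth density supported in $\mathcal K$. Conditioning on that vector and integrating by parts, we obtain, with $C_0=\sqrt{8r}$,

$$
\Big|\int F\,\langle\nabla q,v\rangle\Big|\le C_0\|v\|_*\Big(\int F^2q\Big)^{1/2}.\tag{4}
$$

The lemma follows by duality in $L^2(q)$, and (4) extends to all $F\in L^2(q)$. ∎

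**Proof (of Lemma 3).** Convolve $\mu$ with a narrow Gaussian, multiply by a wide one, and normalize. This approximates $\mu$, weakly and in second moments, by measures $\nu=e^{-V}$ with $V$ smooth and $\nabla^2V\succeq a\,\mathrm{Id}$ for some $a>0$. Mutual information is weakly lower semicontinuous. Keeping $u$ and $\xi$ fixed, it therefore suffices to prove, for $X\sim\nu$, that

$$
I(X;u(X)+\xi)\le2C_0^2\Lambda^2\,\mathbb E\|X-\mathbb EX\|_\infty^2.\tag{5}
$$

After a translation, $\nu$ is centered.

*The moment map.* We need a smooth convex $\psi$ with $0\prec\nabla^2\psi\preceq(4/a)\mathrm{Id}$ whose gradient is a diffeomorphism of $\mathbb R^n$ pushing $e^{-\psi}$ to $\nu$ (compare [16, Corollary 2.4]). For the recentered restriction $\nu_R$ of $\nu$ to a ball of radius $R$, a smooth potential $\psi_R$ with this Hessian bound is given by [22, Section 1, Proposition 3.1 and Remark 3.5].

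To pass to the limit, translate so that $p_R=e^{-\psi_R}$ is centered. For unit vectors $\theta$, the quantity $\int|\partial_\theta p_R|=\int|\langle x,\theta\rangle|\,d\nu_R$ is bounded above and below, uniformly for large $R$. In a fixed dimension, this bounds the covariance of the log-concave density $p_R$ above and below. Hence the $\psi_R$ are uniformly bounded near the origin and grow at least linearly, uniformly in $R$.

By the Hessian bound, a subsequence converges in $C^1_{\rm loc}$ to a function $\psi$ whose gradient pushes $e^{-\psi}$ to $\nu$. It solves $\det\nabla^2\psi=e^{V(\nabla\psi)-\psi}$, so it is locally strongly convex. It is then smooth by [13] and Schauder theory. The image of $\nabla\psi$ is open, convex and of full measure, so it is $\mathbb R^n$.

*Two inequalities.* Put $\tau=\nabla^2\psi\circ(\nabla\psi)^{-1}$. The Riemannian metric $\tau^{-1}\succeq(a/4)\mathrm{Id}$ is complete. With the weight $\nu$, its Bakry–Émery curvature is at least $1/2$ [23, Theorem 4.3], and its Laplacian sends every linear function $\lambda$ to $-\lambda$ [22]. Both facts are local computations.

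Let $P_t$ be the associated Markov semigroup. The logarithmic Sobolev inequality and the reverse local Poincaré inequality [6, Proposition 5.7.1 and Theorem 4.7.2] state that

$$
\operatorname{Ent}_\nu F\le\mathbb E_\nu\frac{\langle\tau\nabla F,\nabla F\rangle}F\quad(F\ge0),\qquad
\langle\tau\nabla P_tF,\nabla P_tF\rangle\le\frac{P_t(F^2)}{2(e^t-1)} .
$$

As in [16, Section 3.1], apply the second inequality at $t=\log2$ to linear functions, for which $P_t\lambda=e^{-t}\lambda$. This gives

$$
\tau(x)\preceq2\int vv^{\mathsf T}\,P_{\log2}(x,dv).\tag{6}
$$

*The information bound.* Let $F_z(x)=q(z-u(x))$ and $\mathcal J(x)=\int\nabla F_z\nabla F_z^{\mathsf T}/F_z\,dz$, with integrand zero where $F_z=0$. By Lemma 2,

$$
v^{\mathsf T}\mathcal J(x)v\le C_0^2\|Du(x)v\|_*^2\le C_0^2\Lambda^2\|v\|_\infty^2 .
$$

The logarithmic Sobolev inequality and (6) now give

$$
I(X;u(X)+\xi)=\int\operatorname{Ent}_\nu F_z\,dz\le\mathbb E_\nu\operatorname{tr}(\tau\mathcal J)\le2C_0^2\Lambda^2\,\mathbb E_\nu P_{\log2}\big(\|\cdot\|_\infty^2\big).
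$$

Since $\nu$ is invariant under $P_t$, this is (5). ∎

**Proof (of Lemma 4).** Apply (4) to $F(z)=f(x+\alpha z)-f(x'+\alpha z)$, which is bounded by $\|x-x'\|_\infty$. Taking the supremum over $\|v\|_*\le1$ gives

$$
\|w(x)-w(x')\|_\Sigma\le(C_0/\alpha)\|x-x'\|_\infty .
$$

Let $\rho=\eta^2/20$, $u=\Sigma w/\rho$ and $Y=u(X)+\xi$. Lemma 3 gives $I(X;Y)\le I_0:=8C_0^4/(\rho\alpha)^2$.

The conditional law of $X$ given $Y$ is supported on $\{x':\|Y-u(x')\|_\infty\le3\}$. For $x'$ in this set, $d=w(x')-w(X)$ satisfies

$$
\|d\|_\Sigma^2\le\|d\|_1\|\Sigma d\|_\infty\le2\cdot6\rho .
$$

Put $b(x)=\mu\{x':\|w(x')-w(x)\|_\Sigma^2\le12\rho\}$. A probability measure supported on a set of $\mu$-measure at most $b$ has relative entropy at least $\log(1/b)$. Hence $\mathbb E\log(1/b(X))\le I_0$, and $b(X)\ge e^{-I_0/\rho}$ with probability at least $1-\rho$.

Draw $N=\lceil e^{I_0/\rho}/\rho\rceil$ independent points $x_j$ from $\mu$. With probability at least $1-\rho-e^{-1/\rho}\ge1-2\rho$, some $j$ has $\|w(X)-w(x_j)\|_\Sigma^2\le12\rho$. This squared distance never exceeds 4. So for some choice of the points,

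$$
\mathbb E\min_j\|w(X)-w(x_j)\|_\Sigma^2\le20\rho=\eta^2 .
$$

Partition $\mathcal K$ according to the minimizing index. Replacing $w(x_j)$ by the conditional mean can only decrease the error. Finally, $N\le\exp(C_1\eta^{-8})$ because $\eta\le\alpha$. ∎

**Proof (of Lemma 5).** Let $p_a=\mathbb P[A=a]>0$. Given $A=a$, the law of $X$ has a density $\phi_a\le2/p_a$ with respect to $\mu$, so $\mathbb E_\mu\phi_a^2\le2/p_a$. If $F$ is 1-Lipschitz for $\|\cdot\|_*$, then $\operatorname{Var}_\mu F\le\kappa$ by Theorem 1. Therefore $\mathbb E_\mu(\phi_a-1)F\le\sqrt{2\kappa/p_a}$.

By Kantorovich–Rubinstein duality, $\phi_a\mu$ and $\mu$ can be coupled at this expected distance. Use that coupling on the event $A=a$. The total cost is at most $\sum_a\sqrt{2\kappa p_a}\le\sqrt{2\kappa N}$. ∎

We will use the following estimate several times. If $\|R\|_1\le2$ and $\|V\|_\infty\le2$, then $|\langle R,V\rangle|\le\min\{4,\|R\|_\Sigma\|V\|_*\}$. Taking the geometric mean and applying Cauchy–Schwarz gives, for random $R$ and $V$,

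$$
\mathbb E|\langle R,V\rangle|\le2\big(\mathbb E\|R\|_\Sigma\cdot\mathbb E\|V\|_*\big)^{1/2}.\tag{7}
$$

**Proof (of Lemma 6).** Write $A_k$ for the cell of $\mathcal P_k$ containing $Z$. For $\sigma=\pm1$, let

$$
T_k^\sigma=\max\ \sigma\,\mathbb E\langle w_k(Z),X\rangle ,
$$

where the maximum is over couplings of $Z\sim\mu$ and $X\sim\mu$. Only the joint law of $(A_k,X)$ matters, so the maximum is attained by weak compactness.

The sequence $T_k^\sigma$ is non-decreasing. Indeed, in an optimal coupling we may redraw $Z$ inside $A_k$ independently of $X$, and then $w_{k+1}$ gives the same expectation as $w_k$. The sum $T_k^++T_k^-$ starts at 0 and never exceeds 2. Hence some $k\le3\lceil2/\alpha\rceil-3$ satisfies

$$
T_{k+3}^\sigma-T_k^\sigma\le\alpha\qquad\text{for both signs }\sigma.\tag{8}
$$

Set $l=k+2$ and $r=w_{l+1}-w_l$. From (2) we have $\sqrt{2\kappa N_i}\le D_i$ and $2\sqrt{\eta_{i+1}D_i}\le\alpha$ for all $i$. By Jensen's inequality, $\mathbb E_\mu\|w_j-w_i\|_\Sigma\le\eta_i$ for $j\ge i\ge1$.

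*Step 1. If $Z,X\sim\mu$ and $X$ is independent of $A_{k+1}$, then*

$$
|\mathbb E\langle w_j(Z)-w_{k+1}(Z),X\rangle|\le2\alpha\qquad\text{for }j\in\{k+2,k+3\}.\tag{9}
$$

Fix $\sigma$, and let $(\tilde A,\tilde X)$ be a coupling of the cell and the point that attains $T_k^\sigma$. Lemma 5 gives $\tilde X^*\sim\mu$, independent of $\tilde A$, with $\mathbb E\|\tilde X-\tilde X^*\|_*\le D_k$. The pairs $(\tilde A,\tilde X^*)$ and $(A_k,X)$ have the same law.

Given $(Z,X)$, draw $X^\circ$ from the conditional law of $\tilde X$ given $(\tilde A,\tilde X^*)=(A_k,X)$. Then $(A_k,X^\circ)$ attains $T_k^\sigma$, and $\mathbb E\|X^\circ-X\|_*\le D_k$.

Because $X$ is independent of $A_{k+1}$, the law of $X^\circ$ given $A_{k+1}$ depends only on $A_k$. Thus

$$
\sigma\mathbb E\langle w_{k+1}(Z),X^\circ\rangle=\sigma\mathbb E\langle w_k(Z),X^\circ\rangle=T_k^\sigma .
$$

Also $\sigma\mathbb E\langle w_j(Z),X^\circ\rangle\le T_j^\sigma$ by definition. So (8) gives $\sigma\mathbb E\langle w_j(Z)-w_{k+1}(Z),X^\circ\rangle\le\alpha$. By (7), replacing $X^\circ$ with $X$ changes this by at most $2\sqrt{\eta_{k+1}D_k}\le\alpha$. Using both signs proves (9).

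*Step 2. For every coupling of $Z,X\sim\mu$, we have $|\mathbb E\langle r(Z),X\rangle|\le5\alpha$.*

Lemma 5 gives $X^*\sim\mu$, independent of $A_{k+1}$, with $\mathbb E\|X-X^*\|_*\le D_{k+1}$. By (7), replacing $X$ with $X^*$ costs at most $2\sqrt{\eta_{k+2}D_{k+1}}\le\alpha$. Now write $r=(w_{k+3}-w_{k+1})-(w_{k+2}-w_{k+1})$ and apply (9) twice to $(Z,X^*)$.

Since $\mathbb E_\mu r=0$, the same bound holds with $X-\bar x$ in place of $X$.

*Step 3. The general case.*

Let $Z$ and $X$ have laws $\nu,\nu'\le2\mu$. Take independent $Z'\sim2\mu-\nu$ and $X'\sim2\mu-\nu'$. The equal mixture of $(Z,X)$ and $(Z',X')$ has both marginals $\mu$, so Step 2 gives

$$
|\mathbb E\langle r(Z),X-\bar x\rangle|\le10\alpha+\|\mathbb Er(Z')\|_\Sigma\,\|\mathbb EX'-\bar x\|_* .
$$

The laws of $Z'$ and $X'$ are at most $2\mu$. The last two factors are therefore at most $2\eta_l$ and $\sqrt2$, and their product is at most $\alpha$. ∎

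**Proof (of Lemma 7).** Work in the affine hull of the support, where $\mu=e^{-V}$. The conclusion survives weak limits of couplings when the costs converge uniformly on $\mathcal K-\mathcal K$. We may therefore assume that $c$ is smooth and strongly convex.

By [18], the optimal coupling is unique and is given by a map $T$. This map is almost everywhere injective, since the reverse coupling is also given by a map. There is a locally semiconvex potential $\varphi$ such that, for almost every $x$, the function $\varphi(\cdot)+c(T(x)-\cdot)$ is minimal at $x$.

At a point where $\varphi$ is twice differentiable, put $H=\nabla^2c(T(x)-x)\succ0$. Then $\nabla\varphi(x)=\nabla c(T(x)-x)$ and $\nabla^2\varphi+H\succeq0$. The approximate derivative $DT=H^{-1}(H+\nabla^2\varphi)$ thus has real non-negative eigenvalues. For $T_t=(1-t)\mathrm{Id}+tT$, the arithmetic–geometric mean inequality gives $\det DT_t\ge(\det DT)^t$.

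For $0<t<1$, the map $T_t$ is also injective on a set of full measure. Suppose that two points with displacements $v\ne v'$ met at time $t$. Exchanging their targets would give the displacements $(1-t)v+tv'$ and $(1-t)v'+tv$. Their total cost is strictly smaller, which contradicts the cyclical monotonicity of an optimal coupling.

The change of variables formula [2, Lemma 5.5.3] shows that $X_t$ has a density $p_t$ with $p_0=(p_t\circ T_t)\det DT_t$. Hence, by convexity of $V$,

$$
p_t(T_tx)\le p_0(x)^{1-t}p_1(Tx)^t\le Me^{-(1-t)V(x)-tV(Tx)}\le Me^{-V(T_tx)} .\qquad∎
$$

**Proof (of Theorem 2).** Put $\alpha=\delta/21$, and assume first that $\mu$ has a density. Let $l$ and $J$ be as in Algorithm 1, and let $\hat w_l$ be $w_l$ with its values sparsified by Lemma 1. Each step of (2) costs a bounded number of exponentials, so $|J|\le s_l\le\operatorname{tower}(C/\delta)$.

The $J$-Lipschitz functions form a convex set that is invariant under adding constants. By Hahn–Banach, the $L^1(\mu)$ distance from $f$ to this set is

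$$
\sup_{|\phi|\le1,\ \mathbb E_\mu\phi=0}\Big(\mathbb E_\mu\phi f-\sup_{F\ J\text{-Lipschitz}}\mathbb E_\mu\phi F\Big).\tag{10}
$$

Fix such a $\phi$, and let $\nu_0=(1-\phi)\mu$ and $\nu_1=(1+\phi)\mu$. Let $d$ be the minimum of $\mathbb E\|X_1-X_0\|_J$ over their couplings. By Kantorovich–Rubinstein duality, the inner supremum in (10) equals $d/2$.

*A short, nearly optimal coupling.* Divide $[-1,1]^J$ into $Q\le\lceil2/\alpha\rceil^{s_l}$ boxes of side at most $\alpha$. In a coupling that attains $d$, let $A$ be the pair of boxes containing $(X_0)_J$ and $(X_1)_J$. It takes at most $Q^2$ values.

By Lemma 5, the conditional laws of $X_0$ and of $X_1$ given $A$ can each be coupled to $\mu$ at average $\|\cdot\|_*$-cost at most $\sqrt{2\kappa}\,Q$. Glue these two couplings along $\mu$, conditionally on $A$. Both points stay in their boxes, so we obtain a coupling of $\nu_0$ and $\nu_1$ with

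$$
\mathbb E\|X_1-X_0\|_J\le d+2\alpha,\qquad\mathbb E\|X_1-X_0\|_*\le D_l .
$$

Now apply Lemma 7 with $c(v)=\|v\|_J+\alpha\|v\|_*/D_l$. The optimal cost is at most $d+3\alpha$, and the first term of $c$ always contributes at least $d$. The displacement $V=X_1-X_0$ of the resulting coupling therefore satisfies

$$
\mathbb E\|V\|_J\le d+3\alpha,\qquad\mathbb E\|V\|_*\le3D_l .
$$

Let $Z$ be a uniformly random point of the segment from $X_0$ to $X_1$. By Lemma 7, its law is at most $2\mu$.

*Integrating the gradient.* We have

$$
2\,\mathbb E_\mu\phi h=\mathbb E[h(X_1)-h(X_0)]=\mathbb E\langle w(Z),V\rangle .
$$

We split $w$ into four terms.

1. Since $\hat w_l(Z)$ lies in $\mathcal B_1$ and is supported on $J$, we have $\mathbb E\langle\hat w_l(Z),V\rangle\le d+3\alpha$.
2. Write $V=(X_1-\bar x)-(X_0-\bar x)$. Since $\nu_0+\nu_1=2\mu$, Lemma 1 gives $\mathbb E\langle(w_l-\hat w_l)(Z),V\rangle\le2\alpha$.
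3. Lemma 6, applied to $(Z,X_0)$ and to $(Z,X_1)$, gives $\mathbb E\langle(w_{l+1}-w_l)(Z),V\rangle\le22\alpha$.
4. By (7), $\mathbb E\langle(w-w_{l+1})(Z),V\rangle\le2(2\eta_{l+1}\cdot3D_l)^{1/2}=\alpha$.

Thus $\mathbb E_\mu\phi h\le d/2+14\alpha$. Since $|f-h|\le3\alpha$, the distance (10) is at most $17\alpha$. It is attained, by the Arzelà–Ascoli theorem.

For general $\mu$, apply this result to the law of $X'=(1-\alpha)X+\alpha U$, where $U$ is independent and uniform on $\mathcal K$. This law is log-concave and has a density. Both $f$ and $F$ are Lipschitz and $\|X-X'\|_\infty\le2\alpha$, so the error under $\mu$ is at most $17\alpha+4\alpha=\delta$. ∎

**Proof (of Corollary 1).** The first inequality holds because projection is 1-Lipschitz. For the second, choose a Lipschitz $f$ with $\int f\,d(\nu-\nu')=W_1(\nu,\nu')$, and take $F$ from Theorem 2. Since $|\nu-\nu'|\le M\mu$, replacing $f$ with $F$ changes the integral by at most $M\delta$. Finally, $\int F\,d(\nu-\nu')\le W_1(\nu_J,\nu'_J)$. ∎

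**Proof (of Lemma 8).** Put $\gamma=\beta\varepsilon/3$ and $\rho=2\varepsilon+\gamma$. We remove three sets, each of measure at most $\beta$.

*Step 1: increasing the distance.* Let $R$ be the compact set of pairs $(x,x')\in S_y\times S_{y'}$ with $y\ne y'$ and $\|x-x'\|_\infty\le\rho$. Let $p$ be the largest probability of $R$ under a coupling of $\mu$ with itself. By Strassen's duality theorem (see [21]),

$$
p=\inf\big\{\mu(E')+\mu(E''):R\subseteq(E'\times\mathcal K)\cup(\mathcal K\times E'')\big\}.
$$

We claim that $p<\beta$. Assume that $p>0$. A random split of the labels shows that, for some $\mathcal Y_0\subset\mathcal Y$, the part of $R$ with $y\in\mathcal Y_0$ and $y'\notin\mathcal Y_0$ has probability at least $p/4$. Conditioning on this part gives marginals $\nu_0,\nu_1\le(4/p)\mu$.

Apply Lemma 7 with $c(v)=\max\{0,\|v\|_\infty-\rho\}$. The optimal cost is zero, so $\|X_1-X_0\|_\infty\le\rho$ almost surely. Let $S=\bigcup_{y\in\mathcal Y_0}S_y$. Then $X_0\in S$ and $\operatorname{dist}(X_1,S)\ge2\varepsilon$, which forces $t\rho-\gamma\le\operatorname{dist}(X_t,S)\le t\rho$. The law of $X_t$ is at most $(4/p)\mu$, so

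$$
\frac p4\le\int_0^1\mu\{x:t\rho-\gamma\le\operatorname{dist}(x,S)\le t\rho\}\,dt\le\frac\gamma\rho\le\frac\beta6 .
$$

This proves the claim. After removing a set $E'\cup E''$ of measure at most $\beta$, the remaining sets $S'_y$ are at pairwise distance at least $\rho$.

*Step 2: discarding rare labels.* The set $(1-\varepsilon/2)S'_y+(\varepsilon/2)\mathcal K$ lies within distance $\varepsilon$ of $S'_y$, so these sets are disjoint. By log-concavity, each has measure at least $\mu(S'_y)^{1-\varepsilon/2}$. Hence $\sum_y\mu(S'_y)^{1-\varepsilon/2}\le1$.

The sets with $\mu(S'_y)\le\beta^{2/\varepsilon}$ therefore have total measure at most $\beta$, and we remove them. At most $\beta^{-2/\varepsilon}$ labels remain. Give them distinct binary codes of length $B=\lceil(2/\varepsilon)\log_2(1/\beta)\rceil$.

*Step 3: selecting coordinates.* For $b\in[B]$, let $U_b$ be the union of the remaining sets whose $b$-th bit is zero. Put $f_b=\min\{\operatorname{dist}(\cdot,U_b),\rho\}$. Theorem 2 gives a $J_b$-Lipschitz $F_b$ with $\mathbb E_\mu|f_b-F_b|\le\beta\gamma/(4B)$. The set $J=\bigcup_bJ_b$ has the stated size.

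Remove the points where $|f_b-F_b|>\gamma/4$ for some $b$. By Markov's inequality, they have measure at most $\beta$. If two remaining points $x,x'$ have different labels, their codes differ in some bit $b$, and

$$
\|x-x'\|_J\ge|F_b(x)-F_b(x')|\ge\rho-\gamma/2=2\varepsilon(1+\beta/12).\qquad∎
$$

**Proof (of Theorem 3).** Let $S_y$ be the closure of $\{x\in\mathcal K:\ell_\varepsilon(f;x,y)>0\}$. These sets are at pairwise distance at least $2\varepsilon$, since otherwise some midpoint would have positive margin for two labels. Apply Lemma 8 with $\beta=\delta/(3M)$, and put $\theta=\beta\varepsilon/10$. The sets $S_y\setminus E$ are at pairwise $\|\cdot\|_J$-distance at least $2\varepsilon+\theta$.

Let $P_y$ consist of the points $x_J$, for $x\in S_y\setminus E$, rounded to the grid. Rounding moves a point by at most $1/(2t)\le\theta/4$. The sets $P_y$ are therefore disjoint and define some $g\in\mathcal G_{s,t}$.

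Let $x\in S_y\setminus E$ and $\|v\|_\infty\le\varepsilon$. Then $(x+v)_J$ is within $\varepsilon+\theta/4$ of $P_y$, and at distance at least $\varepsilon+3\theta/4$ from every other $P_{y'}$. Hence $\ell_\varepsilon(g;x,y)\ge\theta/2>0$.

So outside $E$, the network $g$ is robustly correct wherever $f$ is. Under $\mathcal D$, the set $E$ has probability at most $3M\beta=\delta$. ∎

**Proof (of Corollary 2).** The class $\mathcal G=\mathcal G_{s,t}$ is finite, so Theorem 3 gives $\min_{\mathcal G}L^\varepsilon\le L^\varepsilon_*+\delta$. By Hoeffding's inequality and a union bound, with probability at least $1-p$,

$$
\max_{g\in\mathcal G}|L^\varepsilon(g)-\widehat L^\varepsilon(g)|\le\sqrt{\log(2|\mathcal G|/p)/(2m)} .
$$

Applying this to $\hat g$ and to the best member of $\mathcal G$, and using (1), gives the bound.

For fixed $s$ and $t$, the size of $\mathcal G$ is polynomial in $n$ and $|\mathcal Y|$. Each member is piecewise linear in at most $s$ variables, with boundedly many pieces. Its adversarial margin at a sample is thus found by boundedly many linear programs of bounded size. ∎

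**Proof (of Corollary 3).** Let $\beta=\delta/(3M)$. A fine net of the dual unit sphere gives a linear map $\Phi:\mathbb R^d\to\mathbb R^n$ with

$$
(1-\beta/100)\|x\|\le\|\Phi x\|_\infty\le\|x\| .
$$

The image of $\mu$ under $\Phi$ is log-concave on $\mathcal K$. Define the sets $S_y$ inside the unit ball as in the proof of Theorem 3. Apply Lemma 8 to the sets $\Phi S_y$ with radius $\varepsilon'=(1-\beta/100)\varepsilon$.

The resulting separation is $2\varepsilon'(1+\beta/12)\ge2\varepsilon+\beta\varepsilon/10$. An attack of norm at most $\varepsilon$ moves $\Phi x$ by at most $\varepsilon$ in $\ell_\infty$. The rest of the proof of Theorem 3 now applies to $(\Phi x)_J$. ∎

**Proof (of Proposition 1).** (a) A classifier with $L^\varepsilon\le1/4$ for coordinate $i$ predicts a sign whose correlation with $\operatorname{sign}(x_i)$ is at least $1/2$. The functions $\operatorname{sign}(x_i)$ are orthonormal, so this can hold for at most four values of $i$. Given the training inputs and its internal randomness, the learner has at most $2^m$ possible outputs. Averaging over $i$ gives $4\cdot2^m/n\ge1/2$.

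(b) Let the first class be uniform on $[0,1/10]^n$. In the second class, let the coordinates be independent with density proportional to $n^{-z}$ on $[0,1]$. For this class, $n\,\mathbb P[x_i>3/4]\to\infty$ and $\mathbb P[x_i>1/4]\le n^{-1/4}$.

The first estimate shows that thresholding $\max_ix_i$ at $2/5$ has adversarial risk tending to zero. Now let a classifier depend only on $x_J$, with $|J|=s$. In each class, with probability at least $1-sn^{-1/4}$, the adversary can move $x_J$ to the origin. At the origin, at most one label has positive margin, which gives the lower bound. ∎
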